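# A Scale-Free Penalty for Normal Mixtures, with Uniform Hellinger Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unbounded likelihood of a normal mixture is usually repaired by penalizing small variances. Estimating the scale of the penalty from the data restores invariance, but need not give consistency uniformly over the model. We study a penalty that has no scale: the log posterior probability that no component is allocated between 1 and $d$ observations, where $d$ is the dimension. The resulting criterion is a form of Policello's conditional likelihood. For a random sample of size $n\ge 4p(d+1)$ from any mixture of at most $p$ nonsingular normal distributions, we prove that its global maximizer has squared Hellinger risk at most $Cpd^2\log n/n$, with $C$ an absolute constant. No bounds are placed on the weights, means or covariance matrices. For fixed $d$ and $2\le p\le\sqrt n$, this is the minimax order. For a fixed mixture of correctly specified order, the estimator is exponentially close to the efficient root of the likelihood equations.

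*Key words and phrases:* Hellinger distance, invariance, minimax rate, mixed discriminant, normal mixture, penalized likelihood.

## 1. Introduction

Normal mixtures are a standard model for heterogeneous data, and their components can live on very different scales. Let $\phi(x;\lambda)$ be the normal density on $\mathbb R^d$ with parameter $\lambda=(\theta,\Sigma)$, where $\Sigma$ is positive definite. A mixture of order at most $p$ has density $f(x;G)=\sum_{k=1}^p\pi_k\phi(x;\lambda_k)$, with parameter space

$$\Gamma_p=\Big\{G=(\pi_k,\lambda_k)_{k\le p}:\ \pi_k\ge0,\ \sum_k\pi_k=1\Big\}.$$

For $q<p$ we embed $\Gamma_q$ in $\Gamma_p$ by adding zero weights. Let $X_1,\dots,X_n$ be a random sample from $f_0=f(\cdot\,;G_0)$, where $G_0\in\Gamma_{p_0}$ and $p_0\le p$. We measure error by the squared Hellinger distance

$$h^2(G,G_0)=1-\int\sqrt{f(x;G)f_0(x)}\,dx .$$

When $p\ge2$, the log-likelihood $l_n(G)=\sum_i\log f(X_i;G)$ is unbounded. Hathaway (1985) dealt with this by constraining the variance ratios, and Tanaka (2009) by penalizing them. Ranalli, Lindsay and Hunter (2020) used a marginal likelihood derived from invariance. Chen, Tan and Zhang (2008) maximized $pl_n=l_n+p_n$, with $p_n$ a sum of penalties on the component variances. They proved that this penalized maximum likelihood estimator (PMLE) is strongly consistent at each fixed $G_0$, and Chen and Tan (2009) treated the multivariate case.

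The simulations of Chen, Tan and Zhang show that a penalty with a fixed scale can perform badly after a change of units. They therefore recommend the penalty

$$-n^{-1}\sum_k\big(S_x\sigma_k^{-2}+\log\sigma_k^2\big),$$

where $S_x$ is the variance of the observations between the sample quartiles. This makes the estimator equivariant, but all components are still judged on one scale. The fitted variances are at least $2S_x/(n^2+2)$. If $f_0=0.9N(0,1)+0.1N(0,\epsilon^2)$ and $\epsilon\to0$ with $n$ large and fixed, then with high probability the fit misses a tenth of the mass. The worst-case Hellinger risk thus does not tend to zero.

We ask whether a penalty with no scale at all can make the PMLE accurate uniformly over $\Gamma_p$, in every dimension. The natural scale-free quantities are the E-step weights $w_{ik}=\pi_k\phi(X_i;\lambda_k)/f(X_i;G)$. Put $D=d+1$. Call an allocation $z\in\{1,\dots,p\}^n$ *admissible* if each group $\{i:z_i=k\}$ is empty or has at least $D$ members, and define

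$$p_n(G)=\log\sum_{z\ \mathrm{admissible}}\ \prod_{i=1}^n w_{iz_i}.\tag{1.1}$$

The penalized log-likelihood is then

$$pl_n(G)=\log\sum_{z\ \mathrm{admissible}}F_z(G),\qquad F_z(G)=\prod_{i=1}^n\pi_{z_i}\phi(X_i;\lambda_{z_i}).\tag{1.2}$$

The idea of discarding allocations with deficient groups is due to Policello (1981), and Wasserman (2000) used it to construct data-dependent priors. Our version allows empty groups and omits the normalizing constant. The contribution of this paper is the analysis of (1.2). We prove that its global maximizer $\hat G_n$ satisfies

$$\sup_{G_0\in\Gamma_p}E\,h^2(\hat G_n,G_0)\le C\,\frac{pd^2\log n}{n}\qquad(n\ge4pD),\tag{1.3}$$

with an absolute constant $C$.

Earlier Hellinger rates for likelihood methods, such as those of Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001), restrict the scale parameters. Bounds over the unrestricted model are known for estimators built from pairwise tests. Ashtiani et al. (2020) showed that the sample complexity for total variation error $\epsilon$ is $pd^2/\epsilon^2$ up to logarithmic factors. Lecestre (2023) obtained Hellinger bounds of the type (1.3) for the $\rho$-estimators of Baraud, Birgé and Sart (2017). Thus the rate was known to be attainable. To our knowledge, it was not known that maximizing a penalized likelihood attains it.

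Two difficulties arise. First, when $d\ge2$ a fitted component can combine observations from several true components into an extremely thin ellipsoid. Counting observations in small neighborhoods does not control this uniformly. Second, a remote true component may produce between 1 and $d$ observations. Then $p_n(G_0)$ can be arbitrarily negative, and the usual comparison with $G_0$ is useless. One must show that the PMLE gains little by spending several components on these few observations at the expense of the rest of the sample. We resolve both difficulties with a concave approximation to the log-volume of a group and an exchange argument.

Section 2 contains four lemmas. Section 3 proves (1.3), together with results on unknown order, efficiency and optimality. Section 4 discusses computation, and Section 5 concludes.

## 2. Technical Lemmas

Throughout, $n\ge4pD$, so that $n\ge8$. The letter $C$ denotes absolute constants that may change from line to line. We generate the sample with true labels $\zeta_i\in\{1,\dots,p_0\}$, so that $X_i$ has parameter $\lambda_{0j}=(\theta_{0j},\Sigma_{0j})$ given $\zeta_i=j$.

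Let $\bar X_i=(1,X_i^\top)^\top$. For a set $J$ of $D$ indices, let $\Delta_J=\{\det(\bar X_i)_{i\in J}\}^2$. Almost surely every $\Delta_J$ is positive, and we assume this from now on.

For $|I|\ge D$, put $\Phi_I(\lambda)=\prod_{i\in I}\phi(X_i;\lambda)$. This is maximized at the sample mean and covariance $\hat\lambda_I=(m_I,V_I)$. Its maximum $\hat\Phi_I$ is given by

$$\hat\Phi_I=\det(2\pi eV_I)^{-|I|/2},\qquad \det V_I=|I|^{-D}\sum_{J\subset I,\,|J|=D}\Delta_J,\tag{2.1}$$

where the second identity is the Cauchy–Binet formula.

We first show that, for small groups, $\hat\Phi_I$ is essentially determined by the label counts. Let $M_j$ be the second moment matrix of $\bar X_i$ under component $j$, so that $\det M_j=\det\Sigma_{0j}$. For $\alpha\in[0,\infty)^{p_0}$ with $|\alpha|=\sum_j\alpha_j\ge D$, define

$$v(\alpha)=\frac12\inf_{t\in(0,1]^{p_0}}\Big\{\log\det\Big(\sum_jt_jM_j\Big)-\sum_j\alpha_j\log t_j\Big\}.$$

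Keeping only the term with the largest $t_j$ in the determinant shows that $v$ is finite. It is concave, being an infimum of affine functions. If $\alpha$ is supported on the single label $j$, then $v(\alpha)=v_j:=\frac12\log\det\Sigma_{0j}$. Hence the *cost*

$$\kappa(\alpha)=|\alpha|\,v(\alpha)-\sum_j\alpha_jv_j$$

is concave on each simplex $\{|\alpha|=N\}$, $N\ge D$, and vanishes at its vertices. For an index set $B$, we write $\alpha(B)$ for its vector of true label counts and $\kappa(B)$ for $\kappa(\alpha(B))$.

We need the following inequality of Gurvits (2008). If $A_1,\dots,A_N$ are positive definite $N\times N$ matrices and $Q(t)=\det\sum_it_iA_i$, then the coefficient of $t_1\cdots t_N$ in $Q$ is at least

$$\frac{N!}{N^N}\ \inf_{t>0}\frac{Q(t)}{t_1\cdots t_N}.\tag{2.2}$$

**Lemma 1.** *With probability at least $1-2n^{-4}$, the following hold for every $i$ and every $B$ with $D\le|B|<2D$:*

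$$\log\phi(X_i;\lambda_{0\zeta_i})\ge-v_{\zeta_i}-CD\log n,\tag{2.3}$$

$$\Big|\log\hat\Phi_B+\kappa(B)+\sum_{i\in B}v_{\zeta_i}\Big|\le C|B|D\log n.\tag{2.4}$$

*Proof.* We condition on the labels. The squared Mahalanobis distance $R_i$ of $X_i$ from its true mean is $\chi^2_d$, and $Ee^{R_i/4}=2^{d/2}$. With probability at least $1-n^{-4}$, therefore, all $R_i$ are at most $CD\log n$. This gives (2.3). Since $\bar X_i^\top M_{\zeta_i}^{-1}\bar X_i=1+R_i$, it also gives $\bar X_i\bar X_i^\top\preceq n^CM_{\zeta_i}$.

Write $\alpha=\alpha(B)$ and $N=|B|$. By (2.1), it suffices for (2.4) to show that

$$n^{-CD}e^{2v(\alpha)}\le\sum_{J\subset B}\Delta_J\le n^{CD}e^{2v(\alpha)}.\tag{2.5}$$

For $J\subset B$ and $t\in(0,1]^{p_0}$,

$$\Delta_J\prod_jt_j^{\alpha_j}\le\Delta_J\prod_{i\in J}t_{\zeta_i}=\det\Big(\sum_{i\in J}t_{\zeta_i}\bar X_i\bar X_i^\top\Big)\le n^{CD}\det\Big(\sum_jt_jM_j\Big).$$

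There are at most $n^D$ sets $J$, so the upper bound follows.

For the lower bound, apply (2.2) to the block diagonal matrices $A_i=M_{\zeta_i}\oplus I_{N-D}$, $i\in B$. Then

$$Q(t)=\det\Big(\sum_{i\in B}t_iM_{\zeta_i}\Big)\Big(\sum_{i\in B}t_i\Big)^{N-D}.$$

The coefficient of $\prod_{i\in J}t_i$ in the first factor is multilinear in the matrices $M_{\zeta_i}=E\bar X_i\bar X_i^\top$, $i\in J$. By independence it equals $E\Delta_J$. The coefficient of $\prod_{i\in B}t_i$ in $Q$ is therefore $(N-D)!\sum_JE\Delta_J$.

To bound the infimum in (2.2), normalize $\max_it_i=1$. Let $\tau_j$ be the largest $t_i$ with $\zeta_i=j$, and $\tau_j=0$ if there is none. Then

$$\frac{Q(t)}{\prod_it_i}\ge\frac{\det\sum_j\tau_jM_j}{\prod_{j:\alpha_j>0}\tau_j^{\alpha_j}}\ge e^{2v(\alpha)}.$$

Hence

$$\sum_{J\subset B}E\Delta_J\ge N^{-N}e^{2v(\alpha)}\ge n^{-2D}e^{2v(\alpha)}.\tag{2.6}$$

It remains to compare $\Delta_J$ with its mean. A real normal variable $Z\not\equiv0$, with any mean and possibly zero variance, satisfies $E|Z|^{-1/2}\le C(EZ^2)^{-1/4}$. A nonzero positive semidefinite quadratic form $q$ in $\bar X_i$ is a sum of at most $D$ squares of such variables, and one of these squares has mean at least $Eq/D$. Thus $Eq^{-1/4}\le CD(Eq)^{-1/4}$.

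The conditional mean of $\Delta_J$ given its first $r$ columns is such a form in the $r$th column. Applying the last inequality for $r=D,\dots,1$ gives

$$E\Delta_J^{-1/4}\le(CD)^D(E\Delta_J)^{-1/4}.$$

By Markov's inequality and a union bound, $\Delta_J\ge n^{-CD}E\Delta_J$ for all $J$ with probability at least $1-n^{-4}$. Together with (2.6), this proves (2.5). □

The next lemma is deterministic, and it is the main step. A *packing* $\mathcal P$ is a family of disjoint blocks $B\subset\{1,\dots,n\}$ with $D\le|B|<2D$, such that each true label occurs among the uncovered points either not at all or at least $D$ times. A label is *free* if it occurs among the uncovered points, and *bound* otherwise. Let $S(\mathcal P)$ be the covered set, and let $\kappa(\mathcal P)=\sum_{B\in\mathcal P}\kappa(B)$.

A packing yields an admissible allocation that uses one component for each block and one for each free label. The lemma says that, as far as cost is concerned, $p_0$ components always suffice.

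**Lemma 2.** *For every packing $\mathcal P$ there is a packing $\mathcal P'$ with $S(\mathcal P')\subset S(\mathcal P)$ and $\kappa(\mathcal P')\le\kappa(\mathcal P)$, whose number of blocks plus number of free labels is at most $p_0$.*

*Proof.* Among the packings with the first two properties, choose $\mathcal P'$ with the fewest blocks. Subject to this, minimize the number of pairs $(B,j)$ such that label $j$ occurs in block $B$. Form the bipartite graph that joins each block to the bound labels occurring in it.

This graph is a forest. If it had a cycle, we could exchange points between blocks so as to change the counts along the cycle alternately by $s$ and $-s$. This preserves the block sizes and the covered set. The feasible integers $s$ form an interval containing 0 in its interior, and the cost is concave in $s$. At one endpoint the cost is no larger and an edge has disappeared, a contradiction.

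Suppose the conclusion fails, so that there are more blocks than bound labels. Take a minimal family $\mathcal T$ of blocks that outnumbers the set $U$ of bound labels occurring in it. By minimality, $|\mathcal T|=|U|+1$, and every label of $U$ occurs in at least two blocks of $\mathcal T$. The forest on $\mathcal T\cup U$ thus has $2|U|+1$ vertices and at least $2|U|$ edges. It is therefore a tree, and each label of $U$ occurs in exactly two blocks of $\mathcal T$.

*Prices.* Let $B\in\mathcal T$, and consider the simplex of vectors $\beta$ with $|\beta|=|B|$ that are supported on the labels of $B$. The point $\alpha(B)$ is in its relative interior. By concavity, there are numbers $\ell_{Bj}$ such that

$$\kappa(\beta)\le\sum_j\ell_{Bj}\beta_j\ \text{ on this simplex, with equality at }\beta=\alpha(B).\tag{2.7}$$

Evaluating at the vertices gives $\ell_{Bj}\ge0$. Because the graph is a tree, we can write $\ell_{Bj}=u_B+y_j$ on all its edges.

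Give each point $i\in B\in\mathcal T$ the price $y(i)=\ell_{B\zeta_i}-u_B$. The price of a point with a bound label depends only on that label, and

$$\kappa(B)=|B|u_B+\sum_{i\in B}y(i).\tag{2.8}$$

Call a point of $\bigcup\mathcal T$ *releasable* if its label is free or occurs at least $D$ times in $\bigcup\mathcal T$. Such points exist because $|\bigcup\mathcal T|\ge D(|U|+1)$. Let $i_0$ be a releasable point of least price, and let $j_0$ be its label.

*The exchange.* If $j_0$ is free, root the tree at the block containing $i_0$ and call this the root block. If $j_0$ is bound, root the tree at $j_0$ and call both adjacent blocks root blocks.

Delete the root blocks. Their points with a free label or with label $j_0$ become uncovered. Each of their other points is sent to the second block of $\mathcal T$ that contains its label.

Now treat the remaining blocks of $\mathcal T$ in order of distance from the root. All points sent to a block $B$ carry its parent label $j$. The block accepts them one at a time, each time expelling a point whose label is not $j$. An expelled point becomes uncovered if its label is free. Otherwise it is sent on to the second block containing its label.

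It may happen that $B$ comes to consist entirely of label $j$ while some sent points remain. In that case we uncover the remaining points and *mark* $B$. These points are releasable, since $j$ then occurs more than $|B|\ge D$ times in $\bigcup\mathcal T$.

*The change in cost.* Every surviving block has kept its size and acquired no new label, and no point with a free label has moved between blocks. By (2.7), the new cost of a surviving block is at most the right side of (2.8), summed over its new members. The number of newly uncovered points equals the total size of the root blocks, and all these points are releasable. The total cost has therefore fallen by at least

$$\sum_{B\ \mathrm{root}}|B|\{u_B+y(i_0)\}=\sum_{B\ \mathrm{root}}|B|\,\ell_{Bj_0}\ge0.$$

Finally, delete the marked blocks and uncover their points. Each such block carries a single label, so this does not change the cost. A formerly bound label that now occurs among the uncovered points is either $j_0$ or the label of a marked block. In both cases it occurs there at least $D$ times. We have obtained a packing inside $S(\mathcal P)$ with fewer blocks and no larger cost, a contradiction. □

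The third lemma allows us to fix the label counts without losing much likelihood.

**Lemma 3.** *With probability at least $1-n^{-4}$, every $S$ with $|S|\le2pD$ satisfies*

$$\sum_z\prod_{i\notin S}\pi_{0z_i}\phi(X_i;\lambda_{0z_i})\ge n^{-CpD}\prod_{i\notin S}f_0(X_i),$$

*where the sum is over the distinct rearrangements $z$ of $(\zeta_i)_{i\notin S}$.*

*Proof.* Consider the conditional distribution, given the sample, of the vector of label counts outside $S$. The left side divided by $\prod_{i\notin S}f_0(X_i)$ is the mass that this distribution gives to the realized vector. There are at most $(n+1)^{p_0}$ possible vectors, so this mass is below $\epsilon$ with probability at most $\epsilon(n+1)^{p_0}$. Take a union bound over the at most $(n+1)^{2pD}$ sets $S$. □

The last lemma describes a component by a few observations and a grid point. This idea comes from the compression schemes of Ashtiani et al. (2020). Here it must be applied to an arbitrary fitted component, and the description must nearly dominate its likelihood.

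**Lemma 4.** *For each set $J$ of $D$ indices there is a list $\mathcal N_J$ of component parameters, of nonrandom length at most $n^{CD^2}$ and depending only on $(X_i)_{i\in J}$, with the following property. For all $I$ with $|I|\ge D$, all $\lambda$ and all $\pi\in[0,1]$, there are $J\subset I$, $\tilde\lambda\in\mathcal N_J$ and $\tilde\pi\in[0,1]\cap n^{-3}\mathbb Z$ such that*

$$\pi^{|I|}\Phi_I(\lambda)\le e^{|I|/n}\,\tilde\pi^{|I|}\Phi_I(\tilde\lambda),\qquad\int\{\tilde\pi\phi(x;\tilde\lambda)-\pi\phi(x;\lambda)\}^+dx\le\frac{\pi}{n^2}+\frac1{n^3}.$$

*Proof.* Given $J$, use the affine coordinates in which its observations, in order of index, are $0,e_1,\dots,e_d$. Neither inequality depends on the coordinates. Let

$$\Theta=\{(\theta,\Sigma):\|\theta\|\le n^6,\ n^{-6}I_d\preceq\Sigma\preceq n^6I_d\}.$$

This set is convex and has at most $D^2$ coordinates. On it, the partial derivatives of $\log\phi(x;\lambda)$ in $\lambda$ are bounded by $n^C(1+\|x\|^2)$. We can therefore take for $\mathcal N_J$ a net of $\Theta$ of mesh $n^{-C}$ and size at most $n^{CD^2}$, so fine that each density in $\Theta$ is approximated both within $n^{-2}$ in $L^1$ and within a factor $e^{1/n}$ on $[-1,1]^d$.

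Given $I$, choose $J\subset I$ to maximize $\Delta_J$. By Cramer's rule, all observations of $I$ lie in $[-1,1]^d$. In every unit direction, two of the points $0,e_1,\dots,e_d$ have projections at least $d^{-1/2}$ apart. Hence

$$\|m_I\|^2\le d,\qquad(2dn)^{-1}I_d\preceq V_I\preceq dI_d,\tag{2.9}$$

and in particular $\hat\lambda_I\in\Theta$. If $\gamma_1,\dots,\gamma_d$ are the eigenvalues of $\Sigma^{-1}V_I$, then

$$\Phi_I(\lambda)=\hat\Phi_Ie^{-|I|K},\qquad 2K=\sum_r(\gamma_r-1-\log\gamma_r)+(m_I-\theta)^\top\Sigma^{-1}(m_I-\theta).\tag{2.10}$$

If $K\le2\log n$, then every $\gamma_r$ lies in $[n^{-5},n^3]$, and (2.9) and (2.10) give $\lambda\in\Theta$. Let $\tilde\lambda$ approximate $\lambda$, and obtain $\tilde\pi$ by rounding $\pi$ up to the grid.

If $K>2\log n$, then $\pi^{|I|}\Phi_I(\lambda)\le(\pi n^{-2})^{|I|}\hat\Phi_I$. Let $\tilde\lambda$ approximate $\hat\lambda_I$, and obtain $\tilde\pi$ by rounding $\pi n^{-2}$ up. In each case both inequalities follow. □

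## 3. Uniform Consistency of the PMLE

### 3.1 Existence and invariance

By (2.10), each $\Phi_I$ with $|I|\ge D$ tends to zero as $\lambda$ leaves compact sets. Thus $e^{pl_n}$ extends continuously when a point at infinity is added to each component parameter space, and the extension attains its maximum. Replacing a component at infinity by any finite one cannot lower (1.2). Hence a maximizer $\hat G_n\in\Gamma_p$ exists, and we take any measurable choice.

The weights $w_{ik}$ do not change when the data and $G$ undergo the same nonsingular affine transformation. The set of maximizers is therefore affine equivariant.

### 3.2 The main inequality

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $p\ge p_0\ge1$, $n\ge4pD$ and $G_0\in\Gamma_{p_0}$. With probability at least $1-n^{-3}$, simultaneously for all $G\in\Gamma_p$,*

$$pl_n(G)\le\max_{G'\in\Gamma_{p_0}}pl_n(G')-n\,h^2(G,G_0)+C_0\,pD^2\log n.$$

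*Proof.* In place of the likelihood at $G_0$, we use the benchmark

$$T=\max_{\mathcal P}\ \prod_{B\in\mathcal P}\hat\Phi_B\prod_{i\notin S(\mathcal P)}f_0(X_i),$$

where the maximum is over packings with $|S(\mathcal P)|\le2pD$. Step 2 shows that such packings exist.

*Step 1: a union bound.* A *code* consists of:

- a nonempty set $S$ with $|S|\le2pD$, and a map from $S$ to $\{1,\dots,p\}$;
- for each $k$ in the range of this map, a $D$-subset $J_k\subset S$, a position in the list $\mathcal N_{J_k}$, and a weight $\tilde\pi_k\in(0,1]\cap n^{-3}\mathbb Z$.

The set of codes is nonrandom and has at most $n^{CpD^2}$ members. Each code determines a function $\tilde f=\sum_k\tilde\pi_k\phi(\cdot\,;\tilde\lambda_k)$ that depends only on $(X_i)_{i\in S}$. Put $\rho=\int(\tilde ff_0)^{1/2}$. Given $(X_i)_{i\in S}$, the variable

$$\rho^{-(n-|S|)}\prod_{i\notin S}\{\tilde f(X_i)/f_0(X_i)\}^{1/2}$$

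has mean one. By Markov's inequality, with probability at least $1-n^{-4}$ every code satisfies

$$\prod_{i\notin S}\tilde f(X_i)\le n^{CpD^2}\rho^{2(n-|S|)}\prod_{i\notin S}f_0(X_i).\tag{3.1}$$

We work on the event where (3.1) and the conclusions of Lemmas 1 and 3 hold. Its probability is at least $1-4n^{-4}\ge1-n^{-3}$.

*Step 2: an upper bound for every $G$.* Fix $G\in\Gamma_p$ and write $h=h(G,G_0)$. Let $z$ be admissible with $F_z(G)>0$. Apply Lemma 4 to each nonempty group $I_k$, with $(\pi_k,\lambda_k)$, to obtain $J_k$, $\tilde\lambda_k$ and $\tilde\pi_k$.

Let $J^*=\bigcup_kJ_k$. Let $S$ consist of $J^*$ together with all points whose true label occurs fewer than $D$ times outside $J^*$. Then $|S|\le pD+p_0d\le2pD$. With the restriction of $z$ to $S$, these choices form a code.

Each nonempty $I_k\cap S$ contains $J_k$, so it can be cut, by a fixed rule, into blocks with sizes in $[D,2D)$. By the definition of $S$, these blocks form a packing $\mathcal P$ with $S(\mathcal P)=S$. Lemma 4 gives

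$$F_z(G)\le e\prod_{B\in\mathcal P}\hat\Phi_B\prod_{i\notin S}\tilde\pi_{z_i}\phi(X_i;\tilde\lambda_{z_i}).$$

The sum of $F_z(G)$ over all $z$ that produce this code is therefore at most

$$e\prod_{B\in\mathcal P}\hat\Phi_B\prod_{i\notin S}\tilde f(X_i).$$

Lemma 4 also gives $\int\{\tilde f-f(\cdot\,;G)\}^+\le2n^{-2}$. By the Cauchy–Schwarz inequality, $\rho\le1-h^2+2/n$. Since $|S|\le n/2$, it follows that $\rho^{2(n-|S|)}\le e^{4-nh^2}$. Using (3.1) and summing over the codes that occur, we obtain

$$pl_n(G)\le\log T-nh^2+CpD^2\log n.\tag{3.2}$$

*Step 3: the benchmark is nearly attained in $\Gamma_{p_0}$.* Let $\mathcal P$ attain $T$, and let $\mathcal P'$ be given by Lemma 2. Write $S=S(\mathcal P)$ and $S'=S(\mathcal P')$. Construct $G'$ from:

- the component $\lambda_{0j}$, with weight $(1-n^{-1})\pi_{0j}+n^{-2}$, for each free label $j$ of $\mathcal P'$;
- the component $\hat\lambda_B$, with weight $n^{-2}$, for each $B\in\mathcal P'$.

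There are at most $p_0$ components, so the weights sum to at most one. We scale them up to sum to one, and then $G'\in\Gamma_{p_0}$.

Consider the allocations that send each block of $\mathcal P'$ to its own component, give the points of $S\setminus S'$ their true labels, and rearrange the true labels outside $S$ in any way. All of them are admissible, because $\mathcal P'$ is a packing. By Lemma 3,

$$e^{pl_n(G')}\ge n^{-CpD}\prod_{B\in\mathcal P'}\hat\Phi_B\prod_{i\in S\setminus S'}\phi(X_i;\lambda_{0\zeta_i})\prod_{i\notin S}f_0(X_i).$$

By Lemma 1 and the inequality $\kappa(\mathcal P')\le\kappa(\mathcal P)$,

$$\begin{aligned}\sum_{B\in\mathcal P'}\log\hat\Phi_B+\sum_{i\in S\setminus S'}\log\phi(X_i;\lambda_{0\zeta_i})&\ge-\kappa(\mathcal P)-\sum_{i\in S}v_{\zeta_i}-C|S|D\log n\\&\ge\sum_{B\in\mathcal P}\log\hat\Phi_B-C|S|D\log n.\end{aligned}$$

Hence $pl_n(G')\ge\log T-CpD^2\log n$. Combining this with (3.2) proves the theorem. □

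**Corollary 1.** *The PMLE satisfies (1.3). Moreover, for fixed $d$, $p$ and $G_0\in\Gamma_p$, almost surely $h^2(\hat G_n,G_0)=O(\log n/n)$, and $\hat G_n\to G_0$ weakly as mixing distributions.*

*Proof.* Take $G=\hat G_n$ in Theorem 1. This gives $nh^2(\hat G_n,G_0)\le C_0pD^2\log n$ outside an event of probability $n^{-3}$. Since $h\le1$ and $D\le2d$, (1.3) follows. The Borel–Cantelli lemma gives the almost sure rate.

Every subsequence has a further subsequence along which the weights converge and each $\hat\lambda_k$ either converges or leaves all compact sets. In the latter case,

$$\hat\pi_k\le\int\min\{\phi(x;\hat\lambda_k),f_0(x)\}\,dx+\|f(\cdot\,;\hat G_n)-f_0\|_1\to0.$$

The limit is thus a finite normal mixture with density $f_0$. Its mixing distribution is $G_0$, because finite normal mixtures are identifiable (Yakowitz and Spragins, 1968). □

### 3.3 Unknown order

Theorem 1 also gives the rate of the true order when no useful bound on that order is available. Put $b_n=C_0D^2\log n$. Let $(\check p,\check G_n)$ maximize $pl_n(G)-2pb_n$ over $1\le p\le n/(4D)$ and $G\in\Gamma_p$.

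**Corollary 2.** *If $G_0\in\Gamma_{p_0}$ and $n\ge4p_0D$, then with probability at least $1-n^{-2}$,*

$$\check p\le2p_0\qquad\text{and}\qquad h^2(\check G_n,G_0)\le3C_0\,p_0D^2\,\frac{\log n}{n}.$$

*Proof.* With this probability, Theorem 1 holds for all $p$ between $p_0$ and $n/(4D)$. Applying it with $p=\max(\check p,p_0)$ gives

$$0\le nh^2(\check G_n,G_0)\le b_n\{2(p_0-\check p)+\max(\check p,p_0)\}.$$

Both claims follow. □

### 3.4 Efficiency when $p=p_0$

Let $G_0$ be fixed, with $p$ distinct components of positive weight. We use the standard local theory (Redner and Walker, 1984). The Fisher information at $G_0$ is nonsingular. There are a closed ball $W$ around $G_0$ and a constant $a>0$ such that, almost surely for large $n$, we have $-\nabla^2l_n\succeq anI$ on $W$ and $l_n$ has an interior maximizer $\bar G_n$ in $W$. This root of the likelihood equations is consistent and asymptotically efficient.

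**Theorem 2.** *In this setting there is $c=c(G_0)>0$ such that, after relabeling, $\|\hat G_n-\bar G_n\|=O(e^{-cn})$ almost surely. In particular, $\hat G_n$ is asymptotically normal and efficient.*

*Proof.* By Corollary 1, $\hat G_n\in W$ eventually, after relabeling. Choose $\eta>0$ so small that $P(\|X_1\|\le1)>\eta$, and $w_{ik}\ge\eta$ for all $k$ whenever $G\in W$ and $\|X_i\|\le1$. Almost surely, at least $\eta n$ observations eventually lie in the unit ball. For $G\in W$, the posterior probability of an inadmissible allocation is then at most

$$p\,P\{\mathrm{Bin}(\lceil\eta n\rceil,\eta)\le d\}\le e^{-2cn}$$

for some $c>0$ and all large $n$. Thus $p_n\ge-2e^{-2cn}$ on $W$. Since $p_n\le0$ everywhere,

$$l_n(\hat G_n)\ge pl_n(\hat G_n)\ge pl_n(\bar G_n)\ge l_n(\bar G_n)-2e^{-2cn}.$$

Strong concavity gives $l_n(\hat G_n)\le l_n(\bar G_n)-\frac12an\|\hat G_n-\bar G_n\|^2$, and the result follows. □

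### 3.5 Optimality of the rate

By the total variation lower bound of Ashtiani et al. (2020), the factor $pd^2$ in (1.3) can be improved by at most logarithmic factors. A routine application of Fano's inequality shows that, for fixed $d$, the logarithm is needed as well.

**Proposition 1.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $d\ge1$ and $2\le p\le\sqrt n$, every estimator has maximal squared Hellinger risk at least $cp\log n/n$ over $\Gamma_p$.*

*Proof.* It suffices to take $d=1$, since independent standard normal coordinates can be appended. Put $q=p-1$, $L=\lceil n^{1/4}\rceil$, $\sigma=1/(4qL)$ and $\epsilon^2=\gamma\sigma\log n/n$, where $\gamma>0$ is a small constant. Let $\varphi$ be the standard normal density and $\psi_r$ the $N(4r\sigma,\sigma^2)$ density. For $\omega\in\{1,\dots,L\}^q$, set

$$f_\omega=(1-q\epsilon)\varphi+\epsilon\sum_{k=1}^q\psi_{(k-1)L+\omega_k}.$$

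For large $n$ we have $\epsilon\le\sigma$. Also $\sum_r\psi_r\le C/\sigma$, and $\int\psi_r/\varphi\le C$ for $r\le qL$. Hence $f_\omega\le C$ and

$$\mathrm{KL}(f_\omega,\varphi)\le\chi^2(f_\omega,\varphi)\le Cq\epsilon^2/\sigma=C\gamma q\log n/n.$$

A greedy choice gives at least $L^q/(2^qL^{q/2})\ge L^{q/4}$ vectors $\omega$, any two of which differ in at least $q/2$ places. The matrix with entries $\int\psi_r\psi_s=(2\sqrt\pi\sigma)^{-1}e^{-4(r-s)^2}$ is diagonally dominant, with smallest eigenvalue at least $1/(4\sigma)$. Since the densities are bounded, any two of the chosen ones are at squared Hellinger distance at least

$$\frac{q\epsilon^2}{C\sigma}=\frac{\gamma q\log n}{Cn}.$$

For small $\gamma$, Fano's inequality completes the proof. □

## 4. Computation

The EM algorithm applies to (1.2) with one change. In the E-step, $w_{ik}$ is replaced by the posterior probability of $z_i=k$ given that $z$ is admissible. Admissibility depends only on the group sizes truncated at $D$. A forward–backward recursion over these $(d+2)^p$ states therefore computes all the modified weights from the $w_{ik}$ in $O(np(d+2)^p)$ operations.

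The M-step uses the ordinary weighted proportions, means and covariance matrices. By the usual Jensen argument, no iteration decreases $pl_n$. Each updated covariance matrix of a component with positive weight dominates a convex combination of the matrices $V_I$ with $|I|\ge D$, so it cannot approach singularity. As with other mixture likelihoods, EM need not find the global maximum, and the results of Section 3 do not cover arbitrary local maxima.

## 5. Concluding Remarks

The penalty (1.1) is not a sum of functions of the variances, so it lies outside the class of Chen, Tan and Zhang (2008). It meets their two aims of leaving the parameter space intact and respecting changes of units. It also needs no tuning constant when $p$ is given, and its risk bound holds over the whole parameter space. Theorem 1 covers approximate maximizers too: a shortfall of $\delta$ in $pl_n$ adds at most $\delta/n$ to the bound on $h^2$.

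The uniform statements concern the density and assume that the data come from a normal mixture. We do not claim the robustness to contamination that $\rho$-estimators have. We also leave open whether the logarithm in (1.3) must multiply the full factor $d^2$ when the dimension grows.
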